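# Algebraic Multigrid Theory: Repeated Gauss-Seidel Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandt's two-level theory is extended from one Gauss-Seidel sweep to any number $\nu$ of sweeps, all made in the same arbitrary order. Let the matrix be symmetric positive definite, with absolute row sums on each side of the diagonal at most $\gamma\ge1$ times the diagonal entry. Let the interpolation satisfy Brandt's approximation condition with constant $C_0$. A two-level Galerkin cycle then removes at least the fraction $C_0/(3\gamma+12\gamma^2/\sqrt\nu)$ of the error energy, where the one-sweep theory guarantees $C_0/(1+\gamma)^2$. Up to an absolute factor this is best possible, for all $\gamma$, $\nu$ and $C_0\le1$; in particular the square root cannot be removed. For diagonally dominant matrices in arbitrary order, the guaranteed fraction $C_0/4$ is raised to $\frac12(3-\sqrt5)C_0$, $0.453C_0$ and $0.472C_0$ for $\nu=1,2,3$. The first constant is optimal, and the other two are within 1.2% of optimal.

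**Content**

1. Introduction
2. Matrices and Sweeps
3. Relaxation and Smoothing
4. Two-Level Algebraic Analysis
5. Concluding Remarks

## 1. Introduction

This paper determines how much a two-level cycle gains from repeating its Gauss-Seidel sweep. The setting is that of Brandt [3]: the matrix is symmetric positive definite, and neither a grid nor a special ordering is assumed.

Let $\gamma_-$ and $\gamma_+$ be the largest absolute row sums to the left and to the right of the diagonal, relative to the diagonal entry. Let $C_0$ be the constant in the approximation condition (4.1) below. Theorems 3.1 and 4.1 of [3] show that a coarse-level correction followed by a sweep multiplies the error energy by at most

$$1-\frac{C_0}{1+\gamma_-+\gamma_++\gamma_-\gamma_+}.\tag{1.1}$$

Further sweeps receive no credit in this bound. The approximation condition controls only the residual that enters the first sweep. Moreover, the sweep is not self-adjoint, and the residual norm may rise as well as fall afterwards.

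We show that, with $\nu$ sweeps in one fixed order, the last term of the denominator can be replaced by

$$\gamma_-\gamma_+\,\min\Big\{1,\ \frac{12}{\sqrt\nu},\ \frac{5+4\sqrt{\gamma_-\gamma_+}}{\nu}\Big\}\tag{1.2}$$

(Theorems 3.1 and 4.1). We also construct matrices showing that this dependence on $\nu$ is the true one (Theorems 3.3 and 4.2). Over all matrices with $\gamma_\pm\le\gamma$, where $\gamma\ge1$, and for $C_0\le1$, the worst two-level factor is

$$1-\Theta\Big(\frac{C_0}{\gamma+\gamma^2/\sqrt\nu}\Big).$$

Thus the number of sweeps needed to reach the limiting order $C_0/\gamma$ is of order $\gamma^2$. With sweeps of alternating direction, order $\gamma$ suffices (Sec. 5.1).

The constants in (1.2) are too large to help with two or three sweeps. For diagonally dominant matrices, which include Brandt's positive type matrices, a different argument gives realistic ones. The term (1.2) can then be replaced by $\gamma_-\gamma_+/\nu$. There is also a bound independent of the ordering, which is exact for one sweep and nearly exact for more (Theorem 3.2).

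Brandt's theory was developed further by Ruge and Stüben [13]. Falgout, Vassilevski and Zikatanov [7] gave an exact expression for the two-level factor in terms of the symmetrized smoother; see also [16]. For one sweep that matrix is explicit, and our general bound then adds nothing to theirs. For $\nu$ sweeps it is not explicit, and Theorem 3.1 can be read as an estimate of it that is sharp in order.

Bounds that improve with $\nu$ are classical for symmetric smoothers, for sweeps of alternating direction and for red-black ordering [2], [8], [9]. For nonsymmetric iterations, decay of the residual has been proved under damping or under conditions on the numerical range [12], [5]. The convergence of cyclic relaxation without a coarse level is studied in [10], [11], [14], [17].

The closest results we know concern products of orthogonal projections, whose increments decay like $1/\nu$ [4], [1]. Let $R^\nu$ be the final square residual norm and $E^0$ the initial energy. For a cycle of $q$ projections, Evron et al. [6] obtained $R^\nu=O(q^{5/2}\nu^{-1/2})E^0$, and Swartworth et al. [15] obtained $R^\nu=O(q^3/\nu)E^0$. The last branch of (1.2) is a stronger form of the latter bound. The number of projections, which is the number of unknowns in point relaxation, is replaced by a local constant. Also $E^0$ is replaced by the energy actually removed, which is what the two-level argument needs. The square-root law, the matching examples and the constants of Theorem 3.2 are, to our knowledge, new.

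## 2. Matrices and Sweeps

### 2.1 Norms and constants

Let $A=(a_{ij})$ be real, symmetric and positive definite, with diagonal $D$. The unknowns are numbered in the order of relaxation. For an error $e$ with residual $r=Ae$ we use, as in [3],

$$E=e^Tr,\qquad R=\sum_i r_i^2/a_{ii},\qquad \gamma_-=\max_i\sum_{j<i}\frac{|a_{ij}|}{a_{ii}},\qquad \gamma_+=\max_i\sum_{j>i}\frac{|a_{ij}|}{a_{ii}}.$$

Diagonal scaling affects neither the relaxation nor $E$ and $R$. We therefore compute with $D^{-1/2}AD^{-1/2}$, $D^{1/2}e$ and $D^{-1/2}r$, and call them $A$, $e$ and $r$ again. The symbols $a_{ij}$ and $\gamma_\pm$ still refer to the given matrix. Then

$$A=I+L+L^T,\qquad E=\|e\|_A^2,\qquad R=\|r\|^2,$$

with $L$ strictly lower triangular. Put $\ell=\|L\|$ and $\lambda=\|A\|$, in the spectral norm.

Define matrices $U$ and $V$, with one row for each pair $i>j$, by

$$(Ux)_{ij}=|a_{ij}/a_{ii}|^{1/2}x_i,\qquad (Vx)_{ij}=-\operatorname{sgn}(a_{ij})\,|a_{ij}/a_{jj}|^{1/2}x_j .$$

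Then $L=-U^TV$, $\|U\|^2=\gamma_-$ and $\|V\|^2=\gamma_+$. Hence

$$\ell^2\le\gamma_-\gamma_+,\qquad \lambda\le1+2\ell\le1+\gamma_-+\gamma_+ .\tag{2.1}$$

The given matrix is *diagonally dominant* if $\sum_{j\ne i}|a_{ij}|\le a_{ii}$ for all $i$. In that case

$$\|Ux\|^2+\|Vx\|^2\le\|x\|^2\quad\text{for all }x.\tag{2.2}$$

### 2.2 The sweep

A superscript $k$ marks values after $k$ sweeps. Thus $e^k=Se^{k-1}$, where $S=I-(I+L)^{-1}A$. The corrections $\delta^k=e^k-e^{k-1}$ satisfy

$$r^{k-1}=-(I+L)\delta^k,\qquad r^k=L^T\delta^k,\qquad E^{k-1}-E^k=\|\delta^k\|^2 .\tag{2.3}$$

The first relation defines the sweep. The second follows from $r^k=r^{k-1}+A\delta^k$, and the third from $E^k-E^{k-1}=(r^k+r^{k-1})^T\delta^k$. Throughout we write

$$x_k=\|\delta^k\|^2,\qquad \Delta=E^0-E^\nu=x_1+\dots+x_\nu .$$

By linearity, the sequences $(\delta^j)_j$ and $(e^j-e^{j-k})_j$ are themselves sequences of Gauss-Seidel errors. Hence (2.3) applies to them too.

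### 2.3 Reversed order

A bound on the final residual gives a bound on the initial residual for the opposite order. This duality is familiar from variational multigrid theory (cf. [9], [13]).

**Lemma 2.1.** *Let $Q$ be symmetric positive definite. Suppose that $\nu$ sweeps in the reversed order satisfy $\Delta\ge (r^\nu)^TQ^{-1}r^\nu$ for every initial error. Then $\nu$ sweeps in the given order satisfy*

$$\Delta\ge (r^0)^T(A+Q)^{-1}r^0 .$$

*Proof.* In the variable $w=A^{1/2}e$ the sweep is $T=I-A^{1/2}(I+L)^{-1}A^{1/2}$, and the reversed sweep is $T^T$. Put $H=I+A^{1/2}Q^{-1}A^{1/2}$. The hypothesis says that $\|H^{1/2}(T^T)^\nu\|\le1$. Transposing gives $\|T^\nu w\|^2\le w^TH^{-1}w$. Finally, $H^{-1}=I-A^{1/2}(A+Q)^{-1}A^{1/2}$. ∎

## 3. Relaxation and Smoothing

### 3.1 Repeated Gauss-Seidel sweeps

**Theorem 3.1.** *Let $A$ be symmetric positive definite, and put*

$$\sigma_\nu=\ell^2\min\Big\{1,\ \frac{12}{\sqrt\nu},\ \frac{5+4\ell}{\nu}\Big\}.$$

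*Then $\nu\ge1$ Gauss-Seidel sweeps in any fixed order satisfy*

$$R^\nu\le\sigma_\nu\,(E^0-E^\nu),\qquad R^0\le(\lambda+\sigma_\nu)\,(E^0-E^\nu).\tag{3.1}$$

By (2.1), $\sigma_\nu$ is at most (1.2), and the case $\nu=1$ contains Theorems 3.1 and 3.2 of [3].

*Proof.* If $\ell=0$, one sweep solves the system and (3.1) is clear. Let $\ell>0$. By (2.3),

$$R^k\le\ell^2x_k\qquad(k\ge1),\tag{3.2}$$

so $R^\nu\le\ell^2\Delta$. We prove the other two bounds on $R^\nu$, and then the bound on $R^0$.

(i) *The factor $(5+4\ell)/\nu$.* Put $y_k=\|\delta^k\|_A^2$ and $h_k=\|\delta^{k+1}-\delta^k\|$. Applying (2.3) to the sequence of corrections gives

$$y_k-y_{k+1}=h_k^2,\qquad y_k=-(\delta^k)^T(I+L)(\delta^{k+1}-\delta^k)\le(1+\ell)\,h_k\sqrt{x_k}.$$

Let $W=\sum_{k<\nu}k^2h_k^2$. Summation by parts and the Cauchy-Schwarz inequality give

$$W\le\sum_{k<\nu}(2k-1)y_k\le2(1+\ell)\sum_{k<\nu}kh_k\sqrt{x_k}\le2(1+\ell)\sqrt{W\Delta}.$$

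Hence $\sqrt W\le2(1+\ell)\sqrt\Delta$. A second summation by parts gives

$$\nu x_\nu-\Delta=\sum_{k<\nu}k(x_{k+1}-x_k)\le\sum_{k<\nu}kh_k\big(\sqrt{x_{k+1}}+\sqrt{x_k}\big)\le2\sqrt{W\Delta}\le4(1+\ell)\Delta .$$

With (3.2) this yields $R^\nu\le\ell^2(5+4\ell)\Delta/\nu$.

(ii) *The factor $12/\sqrt\nu$.* For $\ell\le1$ it follows from (i). Let $\ell\ge1$, so that $\lambda\le3\ell$.

Fix $0\le k<\nu$ and put $z^j=e^j-e^{j-k}$. For $k<j\le\nu$, the vector $z^j$ is a sum of $k$ consecutive corrections, and $Az^j=L^T(\delta^j-\delta^{j-k})$. Summing over these $j$,

$$\sum_j\|z^j\|^2\le k^2\Delta,\qquad \sum_j\|Az^j\|^2\le4\ell^2\Delta,$$

and therefore $\sum_j\|z^j\|_A^2\le2\ell k\Delta$. The last sum has $\nu-k$ terms, and they do not increase with $j$. Hence

$$\|r^\nu-r^{\nu-k}\|^2\le\lambda\|z^\nu\|_A^2\le\frac{6\ell^2k}{\nu-k}\,\Delta .\tag{3.3}$$

Among the last $\lceil\sqrt\nu/2\rceil$ sweeps there is one with $x_{\nu-k}\le2\Delta/\sqrt\nu$. For it $k<\sqrt\nu/2$. If $k\ge1$, then $\nu>4$ and $\nu-k>3\nu/4$. So in every case the right side of (3.3) is at most $4\ell^2\Delta/\sqrt\nu$. By (3.2) and the triangle inequality,

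$$R^\nu\le(\sqrt2+2)^2\,\ell^2\Delta/\sqrt\nu\le12\,\ell^2\Delta/\sqrt\nu .$$

(iii) *The initial residual.* Reversing the order changes neither $\ell$ nor $\lambda$. Lemma 2.1 with $Q=\sigma_\nu I$ therefore gives $\Delta\ge R^0/(\lambda+\sigma_\nu)$. ∎

Step (ii) with $k=1$ is the usual argument for the decay of increments in a product of projections (cf. [6]). The use of lags of order $\sqrt\nu$ is what produces the sharp order.

### 3.2 Diagonally dominant matrices

Put

$$d_\nu=2\nu-1-\frac13\sum_{k=1}^{\nu-1}\frac1k,\qquad \Lambda(d)=1+\frac1{2d}+\sqrt{1+\frac1{4d^2}} .$$

**Theorem 3.2.** *If $A$ is also diagonally dominant, then in any fixed order*

$$R^\nu\le\min\Big\{\frac{\gamma_-\gamma_+}{\nu},\ \frac1{d_\nu}\Big\}\,\Delta,\qquad R^0\le\min\Big\{\lambda+\frac{\gamma_-\gamma_+}{\nu},\ \Lambda(d_\nu)\Big\}\,\Delta .$$

*Proof.* Put $u_k=U\delta^k$ and $v_k=V\delta^k$. By (2.3),

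$$r^k=-V^Tu_k,\qquad (I-U^TV)\delta^{k+1}=V^Tu_k .$$

Write $p=\|u_k\|$, $a=\|u_{k+1}\|$ and $b=\|v_{k+1}\|$. Take the scalar product of the second relation with $\delta^{k+1}$ and use (2.2):

$$a^2+b^2\le x_{k+1}=(u_{k+1}+u_k)^Tv_{k+1}\le(a+p)\,b .$$

If $b=0$, then $a=0$. Otherwise

$$p\ge a+(a-b)^2/b .\tag{3.4}$$

In either case $\|u_{k+1}\|\le\|u_k\|$. Since $\|u_k\|^2\le\gamma_-x_k$, we get

$$\nu R^\nu\le\nu\gamma_+\|u_\nu\|^2\le\gamma_-\gamma_+\Delta .$$

Next we show by induction that

$$x_1+\dots+x_k\ge d_k\|u_k\|^2 .\tag{3.5}$$

For $k=1$ this follows from (2.2). For the induction step it suffices to prove $d_kp^2+a^2+b^2\ge d_{k+1}a^2$. If $b\ge a$, the left side is at least $(d_k+2)a^2$. If $t=a-b>0$, then (3.4) gives $p^2\ge a^2+2t^2$, and the left side is at least

$$(d_k+2)a^2+(2d_k+1)t^2-2at\ \ge\ \Big(d_k+2-\frac1{2d_k+1}\Big)a^2 .$$

Since $d_k\ge(5k-2)/3$, we have $2d_k+1\ge3k$, and (3.5) follows. As $\|V\|\le1$, it gives $R^\nu\le\Delta/d_\nu$.

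The first bound on $R^0$ follows from Lemma 2.1, as before. For the second, apply (3.5) to the reversed order, in which $U$ and $V$ change roles. The final residual then has the form $U^Tv$ with $d_\nu\|v\|^2\le\Delta$. Hence Lemma 2.1 applies with $Q=U^TU/d_\nu+\varepsilon I$, for any $\varepsilon>0$. By (2.2),

$$x^T(A+Q)x\le(1+\varepsilon)\|x\|^2+2\|Ux\|\,\|Vx\|+\|Ux\|^2/d_\nu\le\big(\Lambda(d_\nu)+\varepsilon\big)\|x\|^2 .$$

Let $\varepsilon\to0$. ∎

The bounds $1/d_\nu$ and $\Lambda(d_\nu)$ are invariant under diagonal scaling. They therefore hold for all symmetric positive definite H-matrices. The next example shows how little room is left in them.

**Example 3.1.** Let

$$A_\mu=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix},\qquad 0<\mu<1,\qquad r^0=(s,t)^T .$$

The successive point corrections are $-s$ and then $-\mu^i(t+\mu s)$, for $i=0,\dots,2\nu-2$. As $\mu\to1$,

$$\Delta\to s^2+(2\nu-1)(s+t)^2,\qquad R^\nu\to(s+t)^2 .$$

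Maximizing over $(s,t)$ shows that no bound valid for all positive type matrices can be better than $R^\nu\le\Delta/(2\nu-1)$ or $R^0\le\Lambda(2\nu-1)\Delta$.

For the constant $\Delta/R^0$, in the worst order, the comparison is as follows.

| $\nu$ | Theorem 3.1 of [3] | Theorem 3.2 | limit set by Example 3.1 |
|---|---|---|---|
| 1 | 0.25 | $(3-\sqrt5)/2=0.3820$ | $(3-\sqrt5)/2$ |
| 2 | 0.25 | 0.4535 | 0.4586 |
| 3 | 0.25 | 0.4723 | 0.4751 |

### 3.3 Sharpness of the general bounds

For $\gamma\ge1$ and $\nu\ge1$, let $\rho^*$ and $\sigma^*$ be the suprema of $R^0/\Delta$ and $R^\nu/\Delta$. They are taken over all symmetric positive definite matrices with $\gamma_\pm\le\gamma$, of any size, and over all $e^0\ne0$.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that*

$$c\Big(\gamma+\frac{\gamma^2}{\sqrt\nu}\Big)\le\rho^*\le3\gamma+\frac{12\gamma^2}{\sqrt\nu},$$

$$c\,\min\Big\{\frac{\gamma^2}{\sqrt\nu},\frac{\gamma^3}{\nu}\Big\}\le\sigma^*\le12\min\Big\{\frac{\gamma^2}{\sqrt\nu},\frac{\gamma^3}{\nu}\Big\}.$$

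*The lower bound on $\rho^*$ remains true if only matrices with unit diagonal and errors with $R^0\ge E^0$ are admitted.*

The upper bounds come from Theorem 3.1. For the lower bounds we first study a model iteration in which $L$ need not be triangular. Its error starts with a substantial part on one stiff component, and escapes into a long chain of softer ones, where it travels with little loss. We then reproduce the model by true Gauss-Seidel relaxation.

The model lives on the complex sequence space $l_2(\mathbb Z)$. Given $g>0$ and $g/\nu\le a\le g$, put $\kappa=\sqrt{\nu g/a}$. Let $\hat A$ be diagonal, with entries

$$\alpha_0=a,\qquad \alpha_{\pm1}=g/\nu,\qquad \alpha_j=g/\kappa\quad(|j|\ge2).$$

Since $g/\kappa$ is the geometric mean of $a$ and $g/\nu$, it lies between them. Define

$$(Jw)_j=\kappa(w_{j+1}-w_{j-1}),\qquad N=\hat A^{1/2}J\hat A^{1/2},\qquad \hat L=\tfrac12(\hat A-I+N).$$

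Then $N$ is real and skew-symmetric, and $\hat A=I+\hat L+\hat L^T$. Moreover $\kappa^2\alpha_j\alpha_{j+1}\le g^2$ for all $j$. Thus

$$0<\hat A\le gI,\qquad\text{and the absolute row sums of }N\text{ are at most }2g.\tag{3.6}$$

The model iteration is $(I+\hat L)\delta^k=-\hat Ae^{k-1}$. The identities (2.3) hold for it.

**Lemma 3.1.** *The model has an initial error with*

$$E^0=1,\qquad a\,|e^0_0|^2=\frac1{12},\qquad \Delta\le8\sqrt{\nu a/g^3}.$$

*Proof.* Put $w^k=\hat A^{1/2}e^k$ and $G=\hat A^{-1}$. A dot denotes the backward difference in $k$. The iteration and its energy loss become

$$(G+J)\dot w^k=-(w^k+w^{k-1}),\qquad \Delta=\sum_{k=1}^\nu\|\dot w^k\|_G^2 .$$

Compare it with the lossless iteration $J\dot z^k=-(z^k+z^{k-1})$, started at $z^0=w^0$. The difference $f^k=w^k-z^k$ satisfies

$$G\dot w^k+J\dot f^k=-(f^k+f^{k-1}).$$

Take the real part of the scalar product with $\dot f^k$ and sum over $k$. Since $J$ is skew,

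$$\operatorname{Re}\sum_k\langle G\dot w^k,\dot w^k-\dot z^k\rangle=-\|f^\nu\|^2\le0 .$$

By the Cauchy-Schwarz inequality,

$$\Delta\le\sum_{k=1}^\nu\|\dot z^k\|_G^2 .\tag{3.7}$$

Choose

$$w^0_j=\frac{\sqrt{12}}{2\pi}\int_{\pi/6}^{\pi/3}\exp(ij\xi)\,d\xi ,$$

so that $\|w^0\|=1$ and $|w_0^0|^2=1/12$. On the frequency $\xi$ the operator $J$ acts as $i\tau$, with $\tau=2\kappa\sin\xi$. On the chosen interval, $\tau\ge\kappa$ and $\tau'\ge\kappa$. A lossless step multiplies this frequency by $\exp(i\varphi)$, where

$$\varphi=\pi-2\arctan\tau,\qquad |\exp(i\varphi)-1|^2=\frac4{1+\tau^2},\qquad |\varphi'|=\frac{2\tau'}{1+\tau^2}.$$

Hence $\|\dot z^k\|^2\le4/\kappa^2$ for every $k$.

The map $\xi\mapsto\varphi$ is injective, with values in $(0,\pi)$. For fixed $j$, the numbers $\dot z^k_j$ are therefore Fourier coefficients of a function of $\varphi$. Bessel's inequality gives

$$\sum_{k\ge1}|\dot z_j^k|^2\le\frac{12}{2\pi}\int_{\pi/6}^{\pi/3}\frac{|\exp(i\varphi)-1|^2}{|\varphi'|}\,d\xi=\frac{12}{2\pi}\int_{\pi/6}^{\pi/3}\frac2{\tau'}\,d\xi\le\frac2\kappa .$$

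The entries of $G$ equal $\nu/g$ at $j=\pm1$ and are at most $\kappa/g$ elsewhere. So (3.7) yields

$$\Delta\le\frac\kappa g\cdot\frac{4\nu}{\kappa^2}+2\cdot\frac\nu g\cdot\frac2\kappa=\frac{8\nu}{\kappa g}=8\sqrt{\nu a/g^3}.\qquad∎$$

**Lemma 3.2.** *Let $m\ge4$ be an integer, $g=m/16$ and $\sigma>0$. For any initial error of the model, the four numbers*

$$E^0,\qquad R^0,\qquad \Delta,\qquad \langle(\hat A+\sigma I)^{-1}r^0,r^0\rangle$$

*are simultaneously limits of the corresponding numbers for Gauss-Seidel relaxation. The approximating matrices are finite, real, symmetric and positive definite, with unit diagonal and $\gamma_\pm\le m$, and the errors are real.*

*Proof.* Put $\beta=2\pi/m$, $t=\tan(\pi/m)\le4/m$ and $f_k=1-k/m$. Put also $Z=\frac12I-\hat A/m$, so that $\frac7{16}I\le Z\le\frac12I$. For $1\le k<m$ define the real operators

$$L_k=f_k\Big[\frac{\hat A}m+\frac{\cos k\beta}{2}\,I+t\sin(k\beta)\,N\Big]-\begin{cases}Z/2,&k=1,\\ 0,&k>1.\end{cases}$$

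The elementary sums

$$\sum f_k=\frac{m-1}2,\qquad \sum f_k\cos k\beta=-\frac12,\qquad \sum f_k\sin k\beta=\frac1{2t}$$

show that $\sum L_k=\hat L$.

Take unknowns indexed by $(p,j)\in\mathbb Z^2$. Write $x_p\in l_2(\mathbb Z)$ for the $p$-th layer, and set

$$(\mathbf Lx)_p=\sum_kL_kx_{p-k},\qquad \mathbf A=I+\mathbf L+\mathbf L^T .$$

When the unknowns are ordered by increasing $p$, $\mathbf L$ is the strictly lower part of $\mathbf A$. By (3.6), its absolute row and column sums are at most

$$\frac{m-1}2\Big(\frac1{16}+\frac12+\frac12\Big)+\frac14<m .$$

Under the Fourier transform in $p$, $\mathbf L$ has the symbol $L(\theta)=\sum L_k\exp(-ik\theta)$. Let $F(\theta)=1+2\sum f_k\cos k\theta\ge0$ be the Fejér kernel. The symbol of $\mathbf A$ is then

$$F(\theta)\frac{\hat A}m+F(\theta-\beta)\frac{I-2itN}4+F(\theta+\beta)\frac{I+2itN}4+(1-\cos\theta)Z .$$

Since $iN$ is Hermitian and $2t\|N\|\le1$, all four terms are positive semidefinite. The last is positive definite for $0<|\theta|\le\pi$. Hence every finite principal submatrix of $\mathbf A$ is positive definite.

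The Hermitian part of $I+L(\theta)$ is at least $\frac12I$, so its inverse is norm continuous in $\theta$. Also $L(0)=\hat L$. Take the initial error with layers $\phi_pe^0$, where $\phi$ is a unit sequence whose Fourier transform concentrates at $\theta=0$. The four numbers for $\mathbf A$ then tend to those of the model.

Next restrict $\mathbf A$ and the error to the box $|p|,|j|\le n$, and extend the restricted matrix $\mathbf A_n$ by the identity. Its lower part $\mathbf L_n$ and the transpose $\mathbf L_n^T$ are uniformly bounded, and converge strongly to $\mathbf L$ and $\mathbf L^T$. Moreover

$$\|(I+\mathbf L_n)^{-1}\|\le2,\qquad \|(\mathbf A_n+\sigma I)^{-1}\|\le1/\sigma,$$

so these inverses converge strongly too. As $\nu$ is fixed, the four numbers converge.

Finally, a complex error for a real matrix $A$ can be replaced by the pair of its real and imaginary parts, as a real error for $A\oplus A$. ∎

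*Proof of the lower bounds in Theorem 3.3.* For $\gamma<3072$ it suffices, with a small enough $c$, to use Example 3.1. It gives $\sigma^*\ge1/(2\nu-1)$, and the error $(1,-1)^T$ has $R^0\ge E^0\ge\Delta$.

Let $\gamma\ge3072$. Put $m=\lfloor\gamma\rfloor$ and $g=m/16$, so that $g\ge192$ and $g\ge\gamma/17$.

Take first $a=g$. The error of Lemma 3.1 has

$$E^0=1,\qquad R^0\ge g/12\ge16,\qquad \Delta\le\min\{1,\ 8\sqrt\nu/g\}.$$

By Lemma 3.2,

$$\rho^*\ge\max\Big\{\frac g{12},\ \frac{g^2}{96\sqrt\nu}\Big\},$$

and the approximating errors eventually satisfy $R^0\ge E^0$.

For $\sigma^*$, note that the class $\gamma_\pm\le\gamma$ is closed under reversal of the order. By Lemma 2.1, all its members satisfy $\Delta\ge(r^0)^T(A+\sigma^*I)^{-1}r^0$. By Lemma 3.2 the model satisfies this too. Keeping only the component $j=0$ on the right side, we get

$$8\sqrt{\nu a/g^3}\ge\frac{a}{12(a+\sigma^*)},\qquad\text{that is,}\qquad a+\sigma^*\ge\frac1{96}\sqrt{ag^3/\nu}.$$

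Choose $a=\min\{g,\ g^3/(192^2\nu)\}$. This is at least $g/\nu$, and $a\le\frac1{192}\sqrt{ag^3/\nu}$. Therefore

$$\sigma^*\ge\frac1{192}\sqrt{ag^3/\nu}=\min\Big\{\frac{g^2}{192\sqrt\nu},\ \frac{g^3}{192^2\,\nu}\Big\}.\qquad∎$$

In particular, the natural extension $R^\nu\le C\gamma_-\gamma_+\Delta/\nu$ of Brandt's Theorem 3.2 holds with $C=1$ for diagonally dominant matrices, but with no absolute constant $C$ in general.

### 3.4 Other relaxation schemes

The proof of Theorem 3.1 does not use the triangular form of $L$. Consider any iteration $e\mapsto(I-M^{-1}A)e$ for which $D:=M+M^T-A$ is positive definite. With $L:=A-M^T$ we have $M=D+L$ and $A=D+L+L^T$. After scaling by $D^{-1/2}$, Theorem 3.1 holds with $R=r^TD^{-1}r$; the reversed sweep is the one defined by $M^T$. This covers SOR with $0<\omega<2$. It also covers block Gauss-Seidel, for which $D$ is the block diagonal.

By continuity, (3.1) also holds for positive semidefinite $A$ with positive diagonal. Kaczmarz relaxation of a consistent system, with a matrix $B$ having no zero rows, is Gauss-Seidel relaxation for $BB^T$ [3, Sec. 3.3]. So (3.1) holds for it, with $\Delta$ the decrease of the squared Euclidean error and $R$ the sum of squares of the normalized residuals. This extends Theorem 3.4 of [3] to $\nu$ sweeps. Every positive definite matrix has the form $BB^T$, so Theorem 3.3 applies to Kaczmarz relaxation as well.

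## 4. Two-Level Algebraic Analysis

### 4.1 Relaxability by several sweeps

Let $I_c$ be an interpolation of full column rank from a level with fewer unknowns. Brandt's approximation condition requires that for every $e$ there be a coarse vector $e^c$ with

$$C_0\sum_ja_{jj}\,(e-I_ce^c)_j^2\le e^TAe.\tag{4.1}$$

After scaling, the left side is $C_0\|e-I_ce^c\|^2$. Taking $e$ orthogonal to the range of $I_c$ shows that $C_0\le\lambda$.

The cycle starts from an error $e^-$ of energy $E^-$. The exact Galerkin correction replaces it by $e^0$, with $I_c^Tr^0=0$ and $E^0\le E^-$. Then $\nu$ sweeps are made.

**Theorem 4.1.** *If $A$ is symmetric positive definite and (4.1) holds, then for any fixed order of relaxation*

$$E^\nu\le\Big(1-\frac{C_0}{\lambda+\sigma_\nu}\Big)E^- .$$

*If $\gamma_\pm\le\gamma$ with $\gamma\ge1$, the denominator is at most $3\gamma+12\gamma^2/\sqrt\nu$. If $A$ is diagonally dominant, the denominator may be replaced by $\min\{\lambda+\gamma_-\gamma_+/\nu,\ \Lambda(d_\nu)\}$.*

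*Proof.* As in [3, Theorem 4.1],

$$E^0=(r^0)^T(e^0-I_ce^c)\le(R^0E^0/C_0)^{1/2},$$

so $R^0\ge C_0E^0$. Insert this into the bounds on $R^0$ in Theorems 3.1 and 3.2, and use $E^0\le E^-$. ∎

### 4.2 Sharpness of the two-level bound

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For all $\gamma\ge1$, $\nu\ge1$ and $0<C_0\le1$, there are a symmetric positive definite matrix with $\gamma_\pm\le\gamma$, an interpolation satisfying (4.1), and an error $e^-\neq0$, such that*

$$E^\nu\ge\Big(1-\frac{C\,C_0}{\gamma+\gamma^2/\sqrt\nu}\Big)E^- .$$

*Proof.* Theorem 3.3 provides a matrix $A'$ with unit diagonal, and an error whose initial values $E'$, $R'$ and energy decrease $\Delta'$ satisfy

$$R'\ge E',\qquad R'\ge\tfrac c2\,(\gamma+\gamma^2/\sqrt\nu)\,\Delta' .$$

Let $A=A'\oplus A_\mu$, with $A_\mu$ from Example 3.1. Give the second block an error proportional to $(1,1)^T$, of energy $R'/C_0-E'\ge0$. As $\mu\to1$ its residual tends to zero, and so does its energy decrease in $\nu$ sweeps. The total error $e$, with residual $r$, therefore has

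$$E=R'/C_0,\qquad R\ge C_0E,\qquad \Delta/E\to C_0\Delta'/R' .$$

Let the range of $I_c$ be the hyperplane orthogonal to $r$. For any $x$, the squared distance from $x$ to this hyperplane is

$$(x^Tr)^2/R\le\|x\|_A^2\,E/R\le\|x\|_A^2/C_0,$$

so (4.1) holds. Since $I_c^Tr=0$, the coarse-level correction leaves $e$ unchanged. Take $e^-=e$ and $\mu$ close to 1. ∎

The same construction can be started from Example 3.1, once $C_0$ is small enough that $R'\ge C_0E'$. It shows that, for positive type matrices, no denominator smaller than $\Lambda(2\nu-1)$ is valid for all $C_0$. Hence the table in Sec. 3.2 also describes the two-level cycle.

### 4.3 Better interpolation and V-cycles

Under (4.1) alone the convergence factor need not tend to zero as $\nu$ grows. For better interpolations, Brandt [3, Sec. 5.3] considers a stronger condition. It requires that an exact coarse-level correction of any error leave an energy $\bar E$ with

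$$\bar E\le KR,\tag{4.2}$$

where $R$ is measured before the correction. Our bounds on $R^\nu$ can be inserted directly into McCormick's V-cycle argument [9].

**Theorem 4.3.** *Consider a Galerkin hierarchy for a symmetric positive definite matrix, solved exactly on the coarsest level. On every other level let (4.2) hold, and let $\ell\le\bar\ell$. Then a V-cycle with $\nu$ sweeps in a fixed order before each correction multiplies the energy by at most*

$$\frac{K\sigma}{1+K\sigma},\qquad \sigma=\bar\ell^{\,2}\min\Big\{1,\ \frac{12}{\sqrt\nu},\ \frac{5+4\bar\ell}\nu\Big\}.$$

*If the matrices of all these levels are diagonally dominant, one may take $\sigma=1/d_\nu$.*

*Proof.* Put $q=K\sigma/(1+K\sigma)$, and suppose that the cycle on the next coarser level has factor at most $q$. By orthogonality, the new energy is at most $\bar E+q(E^\nu-\bar E)$. Theorem 3.1 or 3.2 gives $\bar E\le KR^\nu\le K\sigma\Delta$. Hence the new energy is at most

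$$qE^\nu+(1-q)K\sigma\Delta=qE^\nu+q\Delta=qE^0 .$$

Induction over the levels completes the proof. ∎

## 5. Concluding Remarks

### 5.1 Alternating directions

The loss in Theorem 3.3 is caused by keeping one direction. For comparison, we recall the classical estimate for sweeps that alternate (cf. [2], [9]).

In the notation of Lemma 2.1, one sweep gives $X:=T^TT\le(I+A/\ell^2)^{-1}$. After $\nu$ alternating sweeps the energy is $w^TX^\nu w$. On $[0,1]$ the function $x/(\nu-(\nu-1)x)$ is operator monotone and majorizes $x^\nu$. Hence

$$X^\nu\le(I+\nu A/\ell^2)^{-1},\qquad R^0\le(\lambda+\ell^2/\nu)\Delta .$$

So in the worst case, for $\nu\le\gamma$, it takes about $\nu^2$ sweeps in one direction to match the guarantee of $\nu$ alternating sweeps. When $\gamma$ is known, one suitably damped Jacobi sweep also reaches the order $C_0/\gamma$ [3, (3.12)].

### 5.2 The smoothing property in norm

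The first inequality of (3.1), used for both orders, gives $\|A^{1/2}T^\nu\|^2\le\sigma_\nu$ and $\|T^\nu A^{1/2}\|^2\le\sigma_\nu$. Therefore

$$\|AS^{2\nu}\|=\|A^{1/2}T^{2\nu}A^{1/2}\|\le\sigma_\nu .$$

This is Hackbusch's smoothing property [8], with rate $O(1/\nu)$, for undamped Gauss-Seidel relaxation in any order. The constant depends only on $\ell$.

### 5.3 What remains open

For general matrices we have found the orders, but not the best constants. For diagonally dominant matrices and $\nu\ge2$, the small gap shown in Sec. 3.2 remains.

The examples show what the constants $\gamma_\pm$ and $C_0$ alone can guarantee. The matrices of Sec. 3.3 are not standard discretizations, and the interpolation of Sec. 4.2 is neither sparse nor economical. Whether the square-root law occurs for matrices met in practice, such as those of high-order finite elements, is not decided here.
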